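\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Nagumo theorem for coercive, fully locally monotone SDEs\\ in a general Gelfand triple}
\author{Claude}
\date{Autonomous unpublished manuscript}
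\maketitle

\begin{abstract}
We characterize the closed subsets $K$ of a Hilbert space $H$ that are viable for
\[
dX_t=A(X_t)\,dt+B(X_t)\,dW_t
\]
in a Gelfand triple $V\subset H\subset V^*$ with $V$ reflexive. The coefficients are time independent, hemicontinuous, fully locally monotone and coercive, with the usual growth, and solutions are assumed to exist. The embedding need not be compact, and the noise may depend nonlinearly on the gradient. Viability is equivalent to two conditions: every point of $V$ has a $V$-bounded minimizing sequence for its distance to $K$, and $(A(x),B(x))$ is tangent to $K$ at every $x\in K\cap V$. The second can be replaced by a deterministic inequality on second-order normals. We also treat closed subsets of $V$, provided that they are weakly closed or the equation is strongly monotone. This corrects and extends a recent theorem of Ciotir, Ionescu and Rotenstein, whose contingent condition alone does not imply viability, even for the heat equation.
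\end{abstract}

\section{Introduction}

\subsection{State of the art}

The variational theory of Pardoux and of Krylov and Rozovskii \cite{KR} solves
\begin{equation}\label{eq}
dX_t=A(X_t)\,dt+B(X_t)\,dW_t
\end{equation}
for monotone, coercive coefficients in a Gelfand triple $V\subset H\subset V^*$. It was extended to locally monotone coefficients by Liu and R\"ockner (see \cite{LR}), and to fully locally monotone ones by R\"ockner, Shang and Zhang \cite{RSZ}. We ask which constraints such an equation respects. A set is \emph{viable} if from each of its points some solution stays in it, and \emph{invariant} if every solution starting in it stays there.

In finite dimension the answer is classical. Aubin and Da Prato \cite{AD} introduced stochastic tangent sets. Buckdahn, Peng, Quincampoix and Rainer \cite{BPQR} used a viscosity inequality for the squared distance. Bardi and Goatin \cite{BG} and Bardi and Jensen \cite{BJ} used second-order normals. For smooth noise, first-order normals and the Stratonovich drift suffice \cite{DF,BQRT}.

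In infinite dimension, semilinear equations have been treated through conditions involving the semigroup; see Nakayama \cite{Na} and Goreac \cite{Go}. Abi Jaber and Tappe \cite{AT} recently obtained normal cone criteria for continuous $H$-valued coefficients with smooth covariance, and for sets whose closed bounded parts are compact.

Less is known in the variational setting. For deterministic equations and convex sets there are the criteria of Ouhabaz \cite{Ou} and Barth\'elemy \cite{Ba}, which require the metric projection to preserve $V$. Jiang and Keller \cite{JK} characterize viable closed sets for deterministic locally monotone inclusions with compact embedding. Their quasi-tangency condition is expressed through solutions of perturbed equations. With noise, there are results on finite-dimensional submanifolds \cite{BT} and on porous media systems \cite{CGM}.

The closest work is that of Ciotir, Ionescu and Rotenstein \cite{CIR}. Their Theorem 3.1 states that a closed subset of $V$ is viable if and only if $(A(x),B(x))$ always lies in a variational tangent set, or equivalently in a contingent set. Besides monotonicity and coercivity, they assume that $V$ is a Hilbert space, that $A$ is locally Lipschitz and satisfies a dual positivity condition, and that $B$ is linear and bounded on $H$.

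\subsection{Contributions}

Our main result, Theorem \ref{main}, improves on \cite[Theorem 3.1]{CIR} in three respects.

\begin{enumerate}
\item \emph{Hypotheses.} All the additional assumptions just listed are removed. Monotonicity is weakened to full local monotonicity, as long as solutions exist. The constraint is any closed subset of $H$, and no compactness is used.
\item \emph{Form of the criterion.} Besides tangent and contingent sets, we obtain a deterministic inequality at the points of $K\cap V$, which involves only normals belonging to $V$. If the components of the noise are Lipschitz and G\^ateaux differentiable on $H$, it reduces to a first-order condition.
\item \emph{A missing condition.} The implication from contingency to viability in \cite{CIR} fails for the heat equation and a closed hyperplane (Example \ref{counter}). The missing requirement is condition (P) below, a nonconvex form of the projection condition of \cite{Ou,Ba}.
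\end{enumerate}

Theorem \ref{Vclosed} treats constraints that are closed only in $V$, as in \cite{CIR}. It covers all weakly closed sets, in particular the convex ones, and all closed sets if the equation is strongly monotone. Other closed subsets of $V$ are not covered. Corollary \ref{random} allows $\cF_0$-measurable random data. We do not treat inclusions or merely continuous coefficients, so the results of \cite{JK,AT} are not contained in ours.

The main difficulty is sufficiency. The squared distance $d_K^2$ is not smooth, nearest points may not exist, and the drift takes values in $V^*$. We prove an It\^o inequality for $d_K^2$ along variational processes and apply it to $(1-\delta)X$. This dilation produces a small coercive term, which absorbs the uncontrolled $V$-norm of the nearest point in the monotonicity inequality.

Section \ref{frame} contains the hypotheses and examples, Section \ref{results} the statements, and Section \ref{proofs} the proofs. The examples are verified in Section \ref{app}.

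\section{Framework and spaces setup}\label{frame}

Let $H$ be a real separable Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $(V,\|\cdot\|)$ be a separable reflexive Banach space, continuously and densely embedded in $H$. We write $\|\cdot\|_*$ for the norm of $V^*$ and $\langle\cdot,\cdot\rangle$ for the duality. Let $U$ be a separable Hilbert space with orthonormal basis $(g_k)$, and let $|\cdot|_2$ be the norm of the Hilbert--Schmidt space $L_2(U,H)$. Filtrations satisfy the usual conditions, and $W$ is a cylindrical Wiener process on $U$ with components $W^k$.

Fix $p\in(1,\infty)$ and $q=p/(p-1)$. For $\zeta=(y,a,b)\in V\times V^*\times L_2(U,H)$ put
\[
\Gamma(\zeta)=2\langle a,y\rangle+|b|_2^2,\qquad N(\zeta)=\|y\|^p+\|a\|_*^q+|b|_2^2 .
\]
Thus $\Gamma$ is a quadratic form and $|\Gamma|\le 2N$. The coefficients $A:V\to V^*$ and $B:V\to L_2(U,H)$ are Borel maps. We set $B_k(u)=B(u)g_k$ and
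\[
Z(u)=(u,A(u),B(u)).
\]

\noindent\textbf{Hypotheses I.} For each $R>0$ there are $C_R,\theta_R>0$ such that $(H_2)$--$(H_4)$ below hold for all $u,v\in V$ with $|u|,|v|\le R$.
\begin{itemize}
\item[$(H_1)$] (\emph{Hemicontinuity}) $s\mapsto\langle A(u+sv),w\rangle$ is continuous for all $u,v,w\in V$.
\item[$(H_2)$] (\emph{Full local monotonicity}) $\Gamma(Z(u)-Z(v))\le C_R(1+\|u\|^p+\|v\|^p)|u-v|^2$.
\item[$(H_3)$] (\emph{Coercivity}) $\Gamma(Z(u))\le C_R-\theta_R\|u\|^p$.
\item[$(H_4)$] (\emph{Growth}) $\|A(u)\|_*^q+|B(u)|_2^2\le C_R(1+\|u\|^p)$.
\end{itemize}
Expanding $\Gamma$ and using $(H_3)$, $(H_4)$ and Young's inequality, we get
\begin{equation}\label{coer}
\Gamma(Z(u)-\zeta)\le C(1+N(\zeta))-\tfrac12\theta_R\|u\|^p\qquad\text{for all $\zeta$ and $|u|\le R$},
\end{equation}
where $C$ depends on $R$.

An \emph{It\^o process} is a continuous adapted $H$-valued process $Y$ such that
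\[
Y_t=Y_0+\int_0^ta_s\,ds+\int_0^tb_s\,dW_s\quad\text{in }V^*,
\]
where $a,b$ are progressively measurable, $Y_s\in V$ for a.e.\ $(s,\omega)$, and $\zeta_s=(Y_s,a_s,b_s)$ satisfies $\int_0^tN(\zeta_s)\,ds<\infty$ a.s.\ for all $t$. We call $\zeta$ the \emph{characteristic} of $Y$. A \emph{solution} of \eqref{eq} is an It\^o process $X$, on some stochastic basis, with characteristic $Z(X)$.

\begin{theorem}[\cite{KR}; see also {\cite[Section 4.2]{LR}}]\label{KRthm}
\emph{(a)} Every It\^o process satisfies
\[
|Y_t|^2=|Y_0|^2+\int_0^t\Gamma(\zeta_s)\,ds+2\int_0^t(Y_s,b_s\,dW_s).
\]
\emph{(b)} Let the coefficients also depend progressively on $(t,\omega)$. Suppose that they satisfy $(H_1)$ and
\[
\Gamma(Z(u)-Z(v))\le c|u-v|^2,\quad \Gamma(Z(u))\le f+c|u|^2-\theta\|u\|^p,\quad \|A(u)\|_*^q\le f+c\|u\|^p
\]
for constants $c,\theta>0$ and an adapted $f\in L^1([0,T]\times\Omega)$. Then each $X_0\in L^2(\Omega,\cF_0;H)$ gives a unique solution in $L^p([0,T]\times\Omega;V)\cap L^2(\Omega;C([0,T];H))$.
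\end{theorem}

\noindent\textbf{Hypotheses II.} These are assumed only where stated.
\begin{itemize}
\item[$(H_5)$] (\emph{Solvability}) For each $x\in H$ there is a solution with $X_0=x$.
\item[$(H_6)$] (\emph{Differentiable noise}) Each $B_k$ extends to a Lipschitz, G\^ateaux differentiable map $H\to H$.
\item[$(H_7)$] (\emph{Strong monotonicity}) $(H_2)$ holds with $\theta_R\|u-v\|^p$ added to its left side.
\end{itemize}
The first four hypotheses of \cite{CIR} already imply $(H_1)$--$(H_5)$, by Theorem \ref{KRthm}. The existence theorems of \cite{LR,RSZ} provide $(H_5)$ for many nonmonotone equations.

\subsection{Some motivating examples}

Hypotheses $(H_1)$--$(H_5)$ hold for the stochastic porous media equation and for the two-dimensional Navier--Stokes equations without cutoff, with noise that is Lipschitz on $H$; see \cite{LR}. They also allow noise of the following kind.

\begin{example}[Nonlinear gradient noise]\label{plap}
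Let $\mathcal O\subset\mathbb R^d$ be bounded and open, $p\ge2$, $V=W_0^{1,p}(\mathcal O)$, $H=L^2(\mathcal O)$ and $U=\mathbb R$. If $c^2<8(p-1)/p^2$, then
\[
dX_t=\operatorname{div}(|\nabla X_t|^{p-2}\nabla X_t)\,dt+c|\nabla X_t|^{p/2}\,dW_t
\]
satisfies $(H_1)$--$(H_5)$. It also meets the conditions of Example \ref{pos} and, for $\mathcal O=(0,1)$, those of Example \ref{sturm}.
\end{example}

\begin{example}[Positivity]\label{pos}
Let $H=L^2(\mathcal O)$ and assume $(H_1)$--$(H_5)$. The cone $\{u\ge0\}$ is invariant if and only if $V$ is stable under $u\mapsto u^+$ and every nonnegative $x\in V$ satisfies:
\begin{itemize}
\item $B_k(x)=0$ a.e.\ on $\{x=0\}$, for all $k$;
\item $\langle A(x),w\rangle\ge0$ for all nonnegative $w\in V$ with $wx=0$.
\end{itemize}
\end{example}

\begin{example}[A nonconvex constraint]\label{sturm}
Let $V=W_0^{1,p}(0,1)$ and $H=L^2(0,1)$, and assume Hypotheses I. Suppose that the coefficients are local in the following sense: $\langle A(u)-A(v),w\rangle=0$ whenever $(u-v)w=0$, and $B_k(u)=B_k(v)$ a.e.\ on $\{u=v\}$. Then, for two solutions $X,X'$ driven by the same $W$, the number of sign changes of $X_t-X_t'$ is a.s.\ nonincreasing in $t$. This is a stochastic form of Sturm's property; see \cite{An} for the deterministic theory.
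\end{example}

\begin{example}[Tangency is not enough]\label{counter}
Let $V=H_0^1(0,1)$, $H=L^2(0,1)$, $A=\Delta$, $B=0$ and $K=\{u\in H:\int_0^1u=0\}$. The closed subspace $K\cap V$ of $V$ satisfies the hypotheses and condition (iii) of \cite[Theorem 3.1]{CIR}. The pair $(\Delta x,0)$ is also tangent to $K$ at every $x\in K\cap V$, in the sense of Definition \ref{tang}. Yet neither $K$ nor $K\cap V$ is viable.
\end{example}

\section{Main viability results}\label{results}

Let $K\subset H$ be nonempty and closed, and put $d_K(y)=\inf_{z\in K}|z-y|$. A process \emph{stays in $K$} if a.s.\ $X_t\in K$ for all $t\ge0$.

\begin{definition}
The set $K$ is \textbf{viable} if for each $x\in K$ some solution with $X_0=x$ stays in $K$. It is \textbf{invariant} if every solution with $X_0\in K$ a.s.\ stays in $K$.
\end{definition}

Invariance covers random initial values and, by a shift, all initial times.

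For $y\in V$, an \emph{admissible sequence for $y$} is a sequence $x_j\in K\cap V$, bounded in $V$, with $|x_j-y|\to d_K(y)$. We shall use the condition
\begin{equation}\tag{P}
\text{every $y\in V$ has an admissible sequence.}
\end{equation}
It does not involve the coefficients, and it is automatic if $V=H$. If $K$ is weakly closed, or if the embedding $V\subset H$ is compact, weak compactness in $V$ shows that (P) means that each $y\in V$ has a nearest point in $K$ which belongs to $V$.

\begin{definition}\label{tang}
Let $x\in K\cap V$. The \textbf{tangent set} $\cS_K(x)$ consists of the pairs $(\gamma,v)\in V^*\times L_2(U,H)$ with the following property. For each small $h>0$ there is a square integrable $K$-valued random variable $\xi_h$, on some space carrying a cylindrical Wiener process $W$, such that as $h\downarrow0$
\[
\EE|\xi_h-x-vW_h|^2=o(h),\qquad h^{-1}\EE(\xi_h-x)\rightharpoonup\gamma\ \text{ weakly in }V^*.
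\]
The \textbf{contingent set} $\cT_K(x)$ is defined by requiring this only along some sequence $h_j\downarrow0$.
\end{definition}

These are variants of the sets in \cite{AD,CIR}. The fluctuation is measured in $H$, and only the mean is tested against $V$.

\begin{definition}
Let $x\in K\cap V$. The cone $\cN_K(x)$ of \textbf{proximal normals in $V$} consists of the $n\in V$ such that, for some $c>0$, $(n,z-x)\le c|z-x|^2$ for all $z\in K$. Equivalently, $x$ is a nearest point of $x+n/(2c)$. The \textbf{second-order normal cone} $\cN^2_K(x)$ consists of the pairs $(n,Q)$, with $n\in V$ and $Q$ bounded and self-adjoint on $H$, such that
\[
(n,z-x)+\tfrac12(Q(z-x),z-x)\le o(|z-x|^2)\qquad\text{as }|z-x|\to0,\ z\in K.
\]
\end{definition}

Note that $(n,Q)\in\cN_K^2(x)$ implies $n\in\cN_K(x)$.

\begin{theorem}\label{main}
Assume $(H_1)$--$(H_5)$, and let $K$ be a nonempty closed subset of $H$. The following are equivalent.
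\begin{itemize}
\item[(i)] $K$ is viable.
\item[(ii)] \emph{(P)} holds, and $(A(x),B(x))\in\cS_K(x)$ for all $x\in K\cap V$.
\item[(iii)] \emph{(P)} holds, and $(A(x),B(x))\in\cT_K(x)$ for all $x\in K\cap V$.
\item[(iv)] \emph{(P)} holds, and for all $x\in K\cap V$ and $(n,Q)\in\cN_K^2(x)$,
\[
\langle A(x),n\rangle+\tfrac12\Tr\big(B(x)^*QB(x)\big)\le0 .
\]
\item[(v)] $K$ is invariant.
\end{itemize}
If $(H_6)$ also holds, they are equivalent to:
\begin{itemize}
\item[(vi)] \emph{(P)} holds, and for all $x\in K\cap V$ and $n\in\cN_K(x)$,
\[
B(x)^*n=0,\qquad \langle A(x),n\rangle\le\frac12\liminf_{m\to\infty}\sum_{k\le m}\big(DB_k(x)B_k(x),n\big).
\]
\end{itemize}
The implications $(i)\Rightarrow(ii)\Rightarrow(iii)\Rightarrow(iv)\Rightarrow(v)$ do not use $(H_5)$.
\end{theorem}

By Example \ref{counter}, (P) cannot be omitted from any of these conditions.

A solution is in general known to lie in $V$ only at almost every time. For subsets of $V$, viability is therefore understood in that sense.

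\begin{theorem}\label{Vclosed}
Assume $(H_1)$--$(H_5)$. Let $K_0$ be a nonempty closed subset of $V$, and let $K$ be its closure in $H$. Suppose that $K_0$ is weakly sequentially closed in $V$, or that $(H_7)$ holds. The following are equivalent.
\begin{itemize}
\item[(a)] For each $x\in K_0$, some solution with $X_0=x$ satisfies $X_t\in K_0$ for a.e.\ $(t,\omega)$.
\item[(b)] $K_0=K\cap V$, and $K$ satisfies the equivalent conditions of Theorem \ref{main}.
\end{itemize}
In this case every solution starting in $K_0$ lies in $K_0$ at all times at which it lies in $V$.
\end{theorem}

\begin{remark}
Some extra assumption is needed here. Let $V=H_0^1(0,1)$ with $\|u\|=|u'|$, let $A(u)=(1-\|u\|^{-1})^+\Delta u$, and let $B=0$. The unit sphere of $V$ consists of equilibria, but its closure in $L^2$ is the whole unit ball of $V$.
\end{remark}

\begin{corollary}\label{random}
On a given stochastic basis, let $A,B$ be $\cF_0\otimes\mathcal B(V)$-measurable and satisfy Hypotheses I a.s. Let $K$ be an $\cF_0$-measurable random nonempty closed subset of $H$. Assume that a solution starts from every $\cF_0$-measurable selection of $K$. The following are equivalent.
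\begin{itemize}
\item[(a)] From every such selection, some solution stays in $K$.
\item[(b)] Every solution with $X_0\in K$ a.s.\ stays in $K$.
\item[(c)] For a.e.\ $\omega$, the data $(K_\omega,A_\omega,B_\omega)$ satisfy (iv).
\end{itemize}
In (c), one may replace (iv) by (ii) or (iii).
\end{corollary}

\section{Proofs of the main results}\label{proofs}

Hypotheses I are in force, and $C$ may change from line to line. We use three standard facts.

\begin{itemize}
\item Since $V^*$ is separable, $V$ has an equivalent norm that is Fr\'echet differentiable away from $0$, and continuous convex functions on $V$ are Fr\'echet differentiable on a dense set \cite{DGZ,Ph}. Renorming changes only constants, so in this section we use such a norm.
\item \emph{Stegall's principle} \cite[Chapter 5]{Ph}. Let $F$ be lower semicontinuous and bounded below on a nonempty closed bounded convex subset of the reflexive space $V$. Then $F+\ell$ attains its minimum there for some $\ell\in V^*$ of arbitrarily small norm.
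\item \emph{Alexandrov's theorem} \cite[Chapter 6]{EG}. A convex function on $\mathbb R^m$ has a second-order Taylor expansion a.e. Its pointwise Hessian is the density of the absolutely continuous part of its distributional Hessian, which is a nonnegative matrix measure.
\end{itemize}

The first two lemmas give necessity. They need only the following weak form of viability:
\begin{equation}\label{dense}
\text{from each point of a dense subset of $K$, some solution stays in $K$.}
\end{equation}
Let $y\in V$, let $X$ be a solution with deterministic $X_0$, and let $\sigma\le h$ be a stopping time with $|X_t|\le R$ on $[0,\sigma]$. It\^o's formula, \eqref{coer} with $\zeta=(y,0,0)$, and localization give
\begin{equation}\label{energy}
\EE|X_\sigma-y|^2+\frac{\theta_R}2\,\EE\int_0^\sigma\|X_t\|^p\,dt\le|X_0-y|^2+Ch,\qquad C=C(R,y).
\end{equation}

\begin{lemma}\label{necP}
Condition \eqref{dense} implies \emph{(P)}.
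\end{lemma}

\begin{proof}
Fix $y\in V$. Put $d=d_K(y)$ and $R=|y|+d+1$, and take $C$ from \eqref{energy}. Given $\eps\in(0,1)$, let $h=\eps/(2+2C)$. Choose a solution that stays in $K$ and starts at a point with $|X_0-y|^2\le d^2+h$. Let
\[
\sigma=h\wedge\inf\{t:|X_t-y|^2\ge d^2+\eps\}.
\]
Since $X_\sigma\in K$, we have $\EE|X_\sigma-y|^2\ge d^2+\eps\PP(\sigma<h)$. Hence
\[
\eps\,\PP(\sigma<h)+\frac{\theta_R}2\,\EE\int_0^\sigma\|X_t\|^p\,dt\le(1+C)h=\frac\eps2 .
\]
Thus $\EE\sigma\ge h/2$, and $\EE\int_0^\sigma\|X_t\|^pdt\le4(1+C)\theta_R^{-1}\EE\sigma$. So on a set of positive $dt\otimes\PP$-measure,
\[
X_t\in K,\qquad |X_t-y|^2\le d^2+\eps,\qquad\|X_t\|^p\le4(1+C)/\theta_R .
\]
The last bound does not depend on $\eps$.
\end{proof}

The next proof is a short-time version of Minty's monotonicity argument.

\begin{lemma}\label{necT}
Condition \eqref{dense} implies $(A(x),B(x))\in\cS_K(x)$ for all $x\in K\cap V$.
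\end{lemma}

\begin{proof}
Let $R=|x|+1$. For $h\in(0,1)$ choose a solution $X$ that stays in $K$ and starts at a point $x_h$ with $|x_h-x|\le h^2$. Put
\[
\sigma=h\wedge\inf\{t:|X_t-x|\ge h^{1/4}\},\qquad\xi_h=X_\sigma,\qquad\int_V f\,d\mu_h=\frac1h\,\EE\int_0^\sigma f(X_t)\,dt .
\]
By \eqref{energy} with $y=x$ and $(H_4)$,
\[
\EE|\xi_h-x|^2\le Ch,\qquad\PP(\sigma<h)\le C\sqrt h,\qquad\int N(Z(u))\,\mu_h(du)\le C .
\]
So $\mu_h(V)\to1$, and $\mu_h$ is carried by $\{|u-x|\le h^{1/4}\}$. The means $\int u\,d\mu_h$ are bounded in $V$ and tend to $x$ in $H$, hence weakly in $V$. The means $a_h=\int A\,d\mu_h$ are bounded in $V^*$, and
\begin{equation}\label{mean}
h^{-1}\EE(\xi_h-x)=a_h+h^{-1}(x_h-x).
\end{equation}

We claim that, for every $b\in L_2(U,H)$,
\begin{equation}\label{err}
r_h(b):=\frac1h\,\EE|\xi_h-x-bW_\sigma|^2=\int\Gamma\big(Z(u)-(x,0,b)\big)\,\mu_h(du)+o(1).
\end{equation}
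If $b$ has finite-dimensional range in $V$, apply It\^o's formula to $X-x-bW$. The additional terms are $h^{-1}|x_h-x|^2$ and $-2h^{-1}\EE\int_0^\sigma\langle A(X_t),bW_t\rangle dt$. The latter is $O(\sqrt h)$ by H\"older's inequality. Such $b$ are dense, and both $r_h(b)$ and the integral in \eqref{err} are locally Lipschitz in $b$, uniformly in $h$. This proves the claim.

For $v\in V$ with $|v|\le R$, we have
\[
\Gamma\big(Z(u)-(x,0,B(v))\big)=\Gamma(Z(u)-Z(v))+2\langle A(u),v-x\rangle+2\langle A(v),u-v\rangle .
\]
Thus \eqref{err} and $(H_2)$ give
\begin{equation}\label{minty}
0\le r_h(B(v))\le C(1+\|v\|^p)|v-x|^2+2\langle a_h-A(v),v-x\rangle+o(1).
\end{equation}
The choice $v=x$ gives $r_h(B(x))\to0$. Also $\EE|B(x)(W_h-W_\sigma)|^2=|B(x)|_2^2\,\EE(h-\sigma)=o(h)$. Hence $\EE|\xi_h-x-B(x)W_h|^2=o(h)$.

Let $\bar a$ be a weak limit of $a_h$ along a sequence $h\downarrow0$. Take $v=x+sw$ in \eqref{minty}, with $w\in V$ and $s>0$ small. Pass to the limit in $h$, divide by $s$, and let $s\downarrow0$. By $(H_1)$, $\langle\bar a-A(x),w\rangle\ge0$ for all $w$. So $a_h\rightharpoonup A(x)$, and \eqref{mean} completes the proof.
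\end{proof}

We turn to sufficiency. Following Asplund \cite{As}, put
\[
\varphi=d_K^2,\qquad\psi(y)=\tfrac12\big(|y|^2-\varphi(y)\big)=\sup_{z\in K}\big((z,y)-\tfrac12|z|^2\big).
\]
The function $\psi$ is convex and Lipschitz on bounded subsets of $H$. The next lemma adapts to Gelfand triples the known link between differentiability and nearest points \cite{Fi}.

\begin{lemma}\label{near}
Assume \emph{(P)}. Let $y\in V$ and $x\in V^*$ satisfy $\psi(y+w)\le\psi(y)+\langle x,w\rangle+o(\|w\|)$ as $w\to0$ in $V$. Then $x\in K\cap V$ and $|x-y|=d_K(y)$.
\end{lemma}

\begin{proof}
Let $(x_j)$ be admissible for $y$, and put $\eps_j=\frac12(|x_j-y|^2-\varphi(y))\to0$. Then $\psi(y+w)\ge\psi(y)-\eps_j+(x_j,w)$. Taking the supremum over $\|w\|=s$ gives $\|x_j-x\|_*\le(\eps_j+o(s))/s$, with $o(s)$ independent of $j$. So $x_j\to x$ in $V^*$. Since $|x_i-x_j|^2\le\|x_i-x_j\|\,\|x_i-x_j\|_*$, the convergence also holds in $H$. Hence $x$ is a nearest point, and $x\in V$ by reflexivity.
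\end{proof}

Under (P), define for $\zeta=(y,a,b)$
\[
\cH(\zeta)=\sup\Big\{\limsup_{j\to\infty}\Gamma(Z(x_j)-\zeta):\ (x_j)\text{ is admissible for }y\Big\}.
\]
This function will bound the drift of $\varphi$ along an It\^o process.

\begin{lemma}\label{ham}
Assume \emph{(P)} and let $r>0$. There are $C,\kappa>0$, depending on $r$, such that the following hold.
\begin{itemize}
\item[(a)] $-\infty<\cH(\zeta)\le C(1+N(\zeta))$ if $|y|\le r$.
\item[(b)] If $\zeta_j=(y_j,a_j,b_j)\to\zeta$, $x_j\in K\cap V$ and $|x_j-y_j|-d_K(y_j)\to0$, then
\[
\limsup_j\Gamma(Z(x_j)-\zeta_j)\le\cH(\zeta).
\]
In particular, $\cH$ is upper semicontinuous.
\item[(c)] Let $0<\delta<\min(1,\kappa/r^2)$ and $\lambda=1-\delta$. If $v\in V$, $|v|\le r$ and $\varphi(\lambda v)\le\kappa\delta$, then
\[
\cH(\lambda Z(v))\le C\delta(1+\|v\|^p).
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $|y|\le r$ and $|x-y|\le d_K(y)+1$, then $|x|\le R:=2r+d_K(0)+1$. So (a) follows from (P), $(H_4)$ and \eqref{coer}.

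For (b), it suffices to consider a subsequence along which $\Gamma(Z(x_j)-\zeta_j)$ is bounded below. By \eqref{coer}, $(x_j)$ is then bounded in $V$, so it is admissible for $y$. By $(H_4)$, $\Gamma(Z(x_j)-\zeta_j)-\Gamma(Z(x_j)-\zeta)\to0$, which gives the inequality. For semicontinuity, choose $x_j$ with $|x_j-y_j|\le d_K(y_j)+1/j$ and $\Gamma(Z(x_j)-\zeta_j)\ge\cH(\zeta_j)-1/j$.

For (c), set $\kappa=\theta_R/(8C_R)$ and let $(x_j)$ be admissible for $\lambda v$. Then
\[
\limsup_j|x_j-v|^2\le2\varphi(\lambda v)+2\delta^2r^2\le4\kappa\delta,
\]
so $C_R|x_j-v|^2\le\delta\theta_R$ for large $j$. Since $\Gamma$ is a quadratic form, $(H_2)$ and $(H_3)$ give
\begin{align*}
\Gamma(Z(x_j)-\lambda Z(v))&=\lambda\Gamma(Z(x_j)-Z(v))+\delta\Gamma(Z(x_j))-\lambda\delta\Gamma(Z(v))\\
&\le\delta\theta_R(1+\|x_j\|^p+\|v\|^p)+\delta(C_R-\theta_R\|x_j\|^p)+2\delta N(Z(v)).
\end{align*}
The terms in $\|x_j\|^p$ cancel, and $(H_4)$ gives (c).
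\end{proof}

The normal inequality enters only through the next lemma. Transferring second derivatives to a nearest point, and penalizing the directions outside a finite-dimensional subspace, are ideas from viscosity theory \cite{CIL,Li}.

\begin{lemma}\label{fin}
Assume (iv). Let $E\subset V$ be a finite-dimensional subspace, with the scalar product of $H$. For a.e.\ $y_0\in E$ and all $a\in E$, $b\in L_2(U,E)$, the pointwise derivatives of $\varphi|_E$ satisfy
\[
(D\varphi(y_0),a)+\tfrac12\Tr\big(b^*D^2\varphi(y_0)b\big)\le\cH(y_0,a,b).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $H$ onto $E$; it is bounded on $V$. Let $y_0$ be a point where $\psi|_E$ has a second-order expansion, with gradient $z_0$ and Hessian $M_0\ge0$. Fix $\eta>0$ and put
\[
M=M_0+\eta I_E,\qquad f(e)=\psi(y_0)+(z_0,e)+\tfrac12(Me,e).
\]
Choose $\rho>0$ such that $\psi(y_0+e)\le f(e)-\frac\eta4|e|^2$ for all $e\in E$ with $|e|\le\rho$.

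\emph{Finding a nearest point.} On $\mathcal D=\{w\in V:|\Pi w|\le\rho,\ \|w-\Pi w\|\le1\}$ consider
\[
F_j(w)=f(\Pi w)+j\|w-\Pi w\|^2-\psi(y_0+w).
\]
Let $L$ be a Lipschitz constant of $\psi$ on $y_0+\mathcal D$ for the norm of $V$. Then $F_j(0)=0$ and
\[
F_j(w)\ge\frac\eta4|\Pi w|^2+\frac j2\|w-\Pi w\|^2-\frac{L^2}{2j}.
\]
By Stegall's principle, $F_j+\ell_j$ has a minimizer $w_j$ in $\mathcal D$ for some $\ell_j$ with $\|\ell_j\|_*\le1/j$. Since $F_j(w_j)\le C/j$, we have $w_j\to0$ in $V$. So $w_j$ is interior to $\mathcal D$ for large $j$.

At $y_j=y_0+w_j$, the function $\psi$ is therefore touched from above by a Fr\'echet differentiable function on $V$. By Lemma \ref{near}, the derivative $x_j$ of that function belongs to $K\cap V$ and is a nearest point of $y_j$. The penalty term is constant along $E$. Hence
\[
(x_j,e)=(z_0+M\Pi w_j,e)+\langle\ell_j,e\rangle\qquad(e\in E),
\]
so $\Pi x_j\to z_0$. For the same reason,
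\begin{equation}\label{touch}
\psi(y_j+e)\le\psi(y_j)+(x_j,e)+\tfrac12(Me,e)\qquad\text{for small }e\in E.
\end{equation}

\emph{Finding a second-order normal.} We have $\psi(y_j)=(x_j,y_j)-\frac12|x_j|^2$, and $\psi(y_j+e)\ge(z,y_j+e)-\frac12|z|^2$ for $z\in K$. For $z\in K$ close to $x_j$ in $H$, take $e=M^{-1}\Pi(z-x_j)$ in \eqref{touch}. This gives
\[
(y_j-x_j,z-x_j)-\tfrac12|z-x_j|^2+\tfrac12\big(M^{-1}\Pi(z-x_j),\Pi(z-x_j)\big)\le0 .
\]
Thus $(y_j-x_j,\ \Pi M^{-1}\Pi-I)\in\cN_K^2(x_j)$, and (iv) yields
\[
\Tr\big(B(x_j)^*\Pi M^{-1}\Pi B(x_j)\big)\le2\langle A(x_j),x_j-y_j\rangle+|B(x_j)|_2^2 .
\]
Since $(M^{-1}e',e')\ge2(e',e)-(Me,e)$ on $E$, the left side is at least $2\Tr(b^*B(x_j))-\Tr(b^*Mb)$. Rearranging, we obtain
\[
2(a,y_j-x_j)+|b|_2^2-\Tr(b^*Mb)\le\Gamma\big(Z(x_j)-(y_j,a,b)\big).
\]
Let $j\to\infty$, using Lemma \ref{ham}(b), and then let $\eta\downarrow0$. This proves the lemma, since $D\varphi(y_0)=2(y_0-z_0)$ and $D^2\varphi(y_0)=2(I_E-M_0)$.
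\end{proof}

To use Lemma \ref{fin} we approximate It\^o processes by finite-dimensional ones. Galerkin projections need not be uniformly bounded on $V$, so we argue differently. Call an It\^o process \emph{elementary} if $Y_0$, $a$ and $b$ take finitely many values in $E$, $E$ and $L_2(U,E)$ respectively, for some finite-dimensional $E\subset V$.

\begin{lemma}\label{approx}
Let $Y$ be an It\^o process with characteristic $\zeta$. Let $\tau\le T$ be a bounded stopping time with $\EE|Y_0|^2+\EE\int_0^\tau N(\zeta_t)dt<\infty$. Then there are elementary processes $Y^j$, with characteristics $\zeta^j$, such that
\[
\EE\sup_{t\le\tau}|Y^j_t-Y_t|^2+\EE\int_0^\tau N(\zeta^j_t-\zeta_t)\,dt\to0 .
\]
\end{lemma}

\begin{proof}
By It\^o's formula and the Burkholder--Davis--Gundy inequality, it suffices to prove this with $\EE|Y_0^j-Y_0|^2$ in place of the first term.

Fix $\eps>0$. Choose a finitely valued $\cF_0$-measurable $y^0\in V$, and a finitely valued progressive $b^0$ whose values have finite-dimensional range in $V$, such that
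\[
\EE|Y_0-y^0|^2+\EE\int_0^T|\one_{t\le\tau}b_t-b^0_t|_2^2\,dt\le\eps .
\]
Put $Y'_t=y^0+\int_0^tb^0dW$. Let $J:V\to V^*$ be the derivative of $\|\cdot\|^p/p$. It is monotone and hemicontinuous, and $\langle J(u),u\rangle=\|J(u)\|_*^q=\|u\|^p$. By Theorem \ref{KRthm}, the equation
\[
dY''=-J(Y'')\,dt+(\one_{t\le\tau}b-b^0)\,dW,\qquad Y_0''=Y_0-y^0,
\]
has a solution, and It\^o's formula gives
\[
\EE\int_0^T\|Y''\|^p\,dt=\EE\int_0^T\|J(Y'')\|_*^q\,dt\le\eps/2.
\]

The remainder $S=Y-Y'-Y''$ has no martingale part up to $\tau$. Indeed, $S_t=\int_0^tc_s\,ds$ for $t\le\tau$, with $c=a+J(Y'')$. On the measure space $\{(t,\omega):t\le\tau\}$ we have $S\in L^p(V)$ and $c\in L^q(V^*)$. Extend both by zero to negative times, and put
\[
c^h_t=\frac{S_t-S_{t-h}}h=\frac1h\int_{t-h}^tc_s\,ds,\qquad\text{so that}\qquad\int_0^tc^h_s\,ds=\frac1h\int_{t-h}^tS_s\,ds .
\]
Then $c^h$ is progressive and belongs to $L^p(V)\cap L^q(V^*)$. As $h\downarrow0$, $c^h\to c$ in $L^q(V^*)$ and $\int_0^\cdot c^h\to S$ in $L^p(V)$.

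For fixed $h$, truncate $c^h$ in the norm of $V$ and approximate the result by finitely valued progressive processes. This approximates $c^h$ in both spaces. We thus find a finitely valued progressive process $\tilde c$ in $V$ with $c-\tilde c$ as small as we wish in $L^q(V^*)$, and $S-\int_0^\cdot\tilde c$ as small as we wish in $L^p(V)$.

The process $Y'+\int_0^\cdot\tilde c$ is elementary. Its characteristic differs from $\zeta$ by
\[
\Big(Y''+S-\int_0^\cdot\tilde c,\ \ c-\tilde c-J(Y''),\ \ b-b^0\Big).
\]
Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}[It\^o inequality for the squared distance]\label{ito}
Assume (iv). Let $Y$ and $\tau$ be as in Lemma \ref{approx}, with $|Y_t|\le r$ on $[0,\tau]$. Then
\[
\EE\varphi(Y_\tau)\le\EE\varphi(Y_0)+\EE\int_0^\tau\cH^+(\zeta_t)\,dt .
\]
\end{lemma}

\begin{proof}
Take $Y^j$ from Lemma \ref{approx}, with values in $E_j$. Pass to a subsequence with summable errors. Then $\sup_{t\le\tau}|Y_t^j-Y_t|\to0$ a.s. On $\{t\le\tau\}$, $\zeta^j\to\zeta$ a.e., and the $N(\zeta^j)$ have a common integrable majorant.

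Let $\rho_j$ be a smooth probability density on $E_j$ supported in $\{\|e\|+|e|\le1/j\}$, and let $\varphi_j=\varphi|_{E_j}*\rho_j$. Since $\varphi=|\cdot|^2-2\psi$, the singular part of the distributional Hessian of $\varphi|_{E_j}$ is nonpositive. So Lemma \ref{fin} gives, for \emph{all} $y,a\in E_j$ and $b\in L_2(U,E_j)$,
\[
(D\varphi_j(y),a)+\tfrac12\Tr\big(b^*D^2\varphi_j(y)b\big)\le\int_{E_j}\cH^+(y-e,a,b)\rho_j(e)\,de .
\]
Let $\tau_j=\tau\wedge\inf\{t:|Y^j_t|\ge r+1\}$. The finite-dimensional It\^o formula yields
\[
\EE\varphi_j(Y^j_{\tau_j})\le\EE\varphi_j(Y^j_0)+\EE\int_0^{\tau_j}\!\!\int_{E_j}\cH^+\big(\zeta^j_t-(e,0,0)\big)\rho_j(e)\,de\,dt .
\]
Almost surely $\tau_j=\tau$ for large $j$, so Fatou's lemma applies on the left. The first term on the right tends to $\EE\varphi(Y_0)$. In the last term, the inner integral has an integrable majorant by Lemma \ref{ham}(a), and its upper limit is at most $\cH^+(\zeta_t)$ by Lemma \ref{ham}(b). The reverse Fatou lemma finishes the proof.
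\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]\leavevmode

\smallskip\noindent\fbox{\textbf{Step I} $(i)\Rightarrow(ii)\Rightarrow(iii)$} The first implication is given by Lemmas \ref{necP} and \ref{necT}. The second holds because $\cS_K(x)\subset\cT_K(x)$.

\medskip\noindent\fbox{\textbf{Step II} $(iii)\Rightarrow(iv)$} We show that
\begin{equation}\label{polar}
\langle\gamma,n\rangle+\tfrac12\Tr(v^*Qv)\le0\qquad\text{for }(\gamma,v)\in\cT_K(x),\ (n,Q)\in\cN_K^2(x).
\end{equation}
Given $\eps>0$, there are $\rho,C>0$ such that, for all $z\in K$,
\[
(n,z-x)+\tfrac12(Q(z-x),z-x)\le\big(\eps+C\one_{|z-x|>\rho}\big)|z-x|^2 .
\]
Along the sequence in Definition \ref{tang}, put $\eta_h=(\xi_h-x)/\sqrt h$. Then
\[
\langle h^{-1}\EE(\xi_h-x),n\rangle+\tfrac12\EE(Q\eta_h,\eta_h)\le\EE\big[(\eps+C\one_{|\eta_h|>\rho/\sqrt h})|\eta_h|^2\big].
\]
Up to an error tending to zero in $L^2$, $\eta_h$ is a centered Gaussian variable with covariance $vv^*$. So $|\eta_h|^2$ is uniformly integrable, and $\EE(Q\eta_h,\eta_h)\to\Tr(v^*Qv)$. Letting $h\downarrow0$ and then $\eps\downarrow0$ gives \eqref{polar}.

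\medskip\noindent\fbox{\textbf{Step III} $(iv)\Rightarrow(v)\Rightarrow(i)$} Let $X$ be a solution with $X_0\in K$, and let $\tau_K=\inf\{t:X_t\notin K\}$. We first show that
\begin{equation}\label{noexit}
\PP(\tau_K=0)=0\quad\text{if $|X_0|<r$ a.s.\ for some constant $r$.}
\end{equation}
Take $\kappa,C,\delta,\lambda$ as in Lemma \ref{ham}(c). For $\eps>0$, let
\[
\sigma=\inf\Big\{t:|X_t|\ge r\ \text{ or }\int_0^t(1+\|X_s\|^p)\,ds\ge\eps\Big\},\qquad\tau=\sigma\wedge\inf\{t:\varphi(\lambda X_t)\ge\kappa\delta\}.
\]
Then $0<\sigma\le\eps$ a.s. The process $\lambda X$ has characteristic $\lambda Z(X)$, and $\varphi(\lambda X_0)\le\delta^2r^2$. By Lemmas \ref{ito} and \ref{ham}(c),
\[
\kappa\delta\,\PP\Big(\max_{t\le\sigma}\varphi(\lambda X_t)\ge\kappa\delta\Big)\le\EE\varphi(\lambda X_\tau)\le\delta^2r^2+C\delta\eps .
\]
If $\tau_K=0$, then $\varphi(X_t)>0$ for some $t\le\sigma$, so the event on the left occurs for all small $\delta$. Divide by $\kappa\delta$ and let $\delta\downarrow0$. Fatou's lemma gives $\PP(\tau_K=0)\le C\eps/\kappa$. Since $\eps$ is arbitrary, \eqref{noexit} follows.

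Now let $X_0\in K$ be arbitrary, and suppose that $\PP(\tau_K<\infty)>0$. For some $r$, the event $\Omega'=\{\tau_K<\infty,\ |X_{\tau_K}|<r\}$ has positive probability. Under $\PP(\cdot\,|\,\Omega')$, the process $X_{\tau_K+t}$ is a solution for the filtration $\cF_{\tau_K+t}$ and the Wiener process $W_{\tau_K+t}-W_{\tau_K}$. It starts in $K$, because $K$ is closed, and its exit time is zero. This contradicts \eqref{noexit} and proves (v). Finally, (v) and $(H_5)$ give (i).

\medskip\noindent\fbox{\textbf{Step IV} Equivalence with $(vi)$} Assume $(H_6)$. As in the finite-dimensional theory \cite{DF,BQRT}, we use the deterministic equations associated with the noise. Fix $k$, put $G=B_k$, and let $(\Phi_s)_{s\in\mathbb R}$ be the flow of $G$ on $H$.

\emph{Claim: if \emph{(P)} holds and $B(x)^*n=0$ for all $x\in K\cap V$ and $n\in\cN_K(x)$, then $\Phi_s(K)\subset K$ for all $s$.}

Let $L$ be a Lipschitz constant of $G$, and let $\varphi'(y;w)$ denote the one-sided directional derivative. Suppose that $\psi|_V$ has Fr\'echet derivative $x$ at $y\in V$. By Lemma \ref{near}, $x$ is a nearest point and $y-x\in\cN_K(x)$. Moreover $\varphi'(y;w)=2(y-x,w)$ for $w\in V$, and hence for $w\in H$. So
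\[
\varphi'(y;\pm G(y))=\pm2\big(y-x,G(y)-G(x)\big)\le2L\varphi(y).
\]
Such $y$ are dense in $H$. Since $\psi'(y;w)$ is an infimum of continuous difference quotients, $\varphi'$ is lower semicontinuous on $H\times H$. Hence $\varphi'(y;\pm G(y))\le2L\varphi(y)$ for all $y\in H$, and Gronwall's lemma proves the claim.

\emph{Proof of $(vi)\Rightarrow(iv)$.} Let $(n,Q)\in\cN_K^2(x)$. By the claim,
\[
\Phi_s(x)=x+sG(x)+\tfrac12s^2DG(x)G(x)+o(s^2)
\]
belongs to $K$. As $(G(x),n)=0$, we get $(DB_k(x)B_k(x),n)\le-(QB_k(x),B_k(x))$. Summing over $k$ and using (vi) gives (iv).

\emph{Proof of $(ii)\Rightarrow(vi)$.} Let $n\in\cN_K(x)$, with constant $c$. By considering the sign of $(n,z-x)$, we see that $(n,\Lambda\, n\otimes n-2cI)\in\cN_K^2(x)$ for every $\Lambda\ge0$. Letting $\Lambda\to\infty$ in \eqref{polar} gives $B(x)^*n=0$. So the claim applies.

Let $(\gamma,v)\in\cS_K(x)$ with $vg_k=G(x)$. Define $v'$ by $v'g_k=0$ and $v'g_l=vg_l$ for $l\ne k$. We show that
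\begin{equation}\label{remove}
\big(\gamma-\tfrac12DG(x)G(x),\ v'\big)\in\cS_K(x).
\end{equation}
Take $\xi_h$ from Definition \ref{tang}. Let $s_h$ be $-W^k_h$ truncated at $\pm h^{1/4}$, so that $\EE s_h=0$ and $\EE|s_h+W^k_h|^2=o(h)$. Put $\xi_h'=\Phi_{s_h}(\xi_h)\in K$. For $|s|\le1$, Gronwall's lemma gives
\[
|\Phi_s(z)-z-sG(x)|\le C|s|\,(|z-x|+|s|).
\]
Hence, uniformly in $t\in[0,1]$,
\[
\Phi_{ts_h}(\xi_h)=x+vW_h-tW^k_hG(x)+o(\sqrt h)\quad\text{in }L^2(\Omega;H).
\]
For $t=1$ this says that $\EE|\xi_h'-x-v'W_h|^2=o(h)$. By $(H_6)$, Brownian scaling and dominated convergence, it also gives
\[
G(\Phi_{ts_h}(\xi_h))=G(x)+DG(x)\big(vW_h-tW^k_hG(x)\big)+o(\sqrt h)\quad\text{in }L^2([0,1]\times\Omega;H).
\]
Therefore
\[
\EE(\xi_h'-\xi_h)=\EE\Big[s_h\int_0^1G(\Phi_{ts_h}(\xi_h))\,dt\Big]=-\frac h2DG(x)G(x)+o(h)\quad\text{in }H,
\]
which proves \eqref{remove}.

Apply \eqref{remove} for $k=1,\dots,m$, starting from $(A(x),B(x))$. Then use \eqref{polar} with $Q=-2cI$ to get
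\[
\langle A(x),n\rangle-\frac12\sum_{k\le m}(DB_k(x)B_k(x),n)\le c\sum_{k>m}|B_k(x)|^2 .
\]
The right side tends to zero as $m\to\infty$, and (vi) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Vclosed}]
Assume (b). A solution starting in $K_0$ stays in $K$, so it lies in $K_0$ whenever it lies in $V$. This gives (a) and the last assertion.

Assume (a). By continuity in $H$, the solutions in (a) stay in $K$. So \eqref{dense} holds, and Lemmas \ref{necP} and \ref{necT} give (ii). It remains to show that each $x\in K\cap V$ belongs to $K_0$. We run the proofs of the two lemmas with the solutions from (a).

The points in Lemma \ref{necP} are chosen from a set of positive $dt\otimes\PP$-measure, so they can be taken in $K_0$. For $y=x$ they are bounded in $V$ and converge to $x$ in $H$, hence weakly in $V$. This settles the weakly closed case.

Under $(H_7)$, the term $\theta_R\int\|u-v\|^p\mu_h(du)$ can be added to $r_h(B(v))$ in \eqref{minty}. Taking $v=x$ gives $\int\|u-x\|^p\mu_h(du)\to0$. The measures $\mu_h$ are carried by $K_0$, and their mass tends to one. Since $K_0$ is closed in $V$, we get $x\in K_0$.
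\end{proof}

\begin{proof}[Proof of Corollary \ref{random}]
Let $X$ be a solution, and let $\PP_\omega$ be a regular conditional law of $(X,(W^k)_k)$ given $\cF_0$. We check that, for a.e.\ $\omega$, it is the law of a solution with coefficients $(A_\omega,B_\omega)$ starting from $X_0(\omega)$.

For $w$ in a countable dense subset of $V$, put $M^w_t=(X_t-X_0,w)-\int_0^t\langle A(X_s),w\rangle ds$. Being a solution amounts to the a.s.\ local integrability of $\|X\|^p$, together with the local martingale property of
\[
W^k,\quad W^kW^l-\delta_{kl}t,\quad M^w,\quad(M^w)^2-\int_0^\cdot|B(X)^*w|_U^2\,ds,\quad M^wW^k-\int_0^\cdot(B_k(X),w)\,ds .
\]
Stop each of these processes when its modulus reaches a given integer. The martingale properties for the canonical filtration then reduce to countably many identities between expectations. These remain true after multiplication by the indicator of any set in $\cF_0$. So they hold under $\PP_\omega$ for a.e.\ $\omega$.

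Assume (a). Choose $\cF_0$-measurable selections $x_j$ whose values are a.s.\ dense in $K$ (a Castaing representation), and condition the solutions that start from them and stay in $K$. For a.e.\ $\omega$ the frozen data satisfy \eqref{dense}, hence (ii), (iii) and (iv). Conversely, each of these conditions implies that the frozen set is invariant. Applying this under $\PP_\omega$ and integrating gives (b). Finally, (b) implies (a) by the assumed existence.
\end{proof}

\section{Appendix}\label{app}

\begin{proof}[Proof for Example \ref{plap}]
Let $\xi,\xi'\in\mathbb R^d$ have lengths $s,t$. Two applications of the Cauchy--Schwarz inequality give
\[
(s^{p-2}\xi-t^{p-2}\xi')\cdot(\xi-\xi')\ge(s^{p-1}-t^{p-1})(s-t)\ge\frac{4(p-1)}{p^2}\,(s^{p/2}-t^{p/2})^2 .
\]
So $\Gamma(Z(u)-Z(v))\le0$. With $\|u\|=\|\nabla u\|_{L^p}$ we have $\Gamma(Z(u))=-(2-c^2)\|u\|^p$, and $c^2<2$. Hemicontinuity and growth are immediate, and Theorem \ref{KRthm} gives $(H_5)$. The conditions of Examples \ref{pos} and \ref{sturm} hold because $W_0^{1,p}$ is a lattice and the gradient of a Sobolev function vanishes a.e.\ on its zero set.
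\end{proof}

\begin{proof}[Proof for Example \ref{pos}]
The projection onto $K=\{u\ge0\}$ is $u\mapsto u^+$. So (P) is the stability of $V$ under this map.

Suppose that $K$ is invariant, and take $\xi_h$ from (ii). On $\{x=0\}$ we have $\xi_h-x\ge0$. By symmetry of the Gaussian law,
\[
\frac h2\sum_k|\one_{x=0}B_k(x)|^2=\EE\big|\one_{x=0}(B(x)W_h)^-\big|^2\le\EE|\xi_h-x-B(x)W_h|^2=o(h).
\]
This is the condition on $B$. The condition on $A$ is (iv) for $(-w,0)\in\cN^2_K(x)$.

Conversely, let $(n,Q)\in\cN_K^2(x)$. Then $n\le0$ and $nx=0$, so $\langle A(x),n\rangle\le0$. Put $f=B_k(x)$ and $f_j=f\one_{\{-jx\le f\le jx\}}$. Then $x+sf_j\in K$ for small $|s|$, and $(n,f_j)=0$. Hence $(Qf_j,f_j)\le0$. Since $f$ vanishes on $\{x=0\}$, we have $f_j\to f$ in $H$. So $(Qf,f)\le0$, and (iv) follows.
\end{proof}

\begin{proof}[Proof for Example \ref{sturm}]
Let $\Sigma_m$ be the set of $\{\pm1\}$-valued step functions on $(0,1)$ with at most $m$ jumps. The functions with at most $m$ sign changes form the set
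\[
\mathcal C_m=\{u\in H:su\ge0\text{ a.e.\ for some }s\in\Sigma_m\}.
\]
We have $d_{\mathcal C_m}(y)=\min_{s\in\Sigma_m}|(sy)^-|$. The minimum is attained, by continuity in the jump points, so $\mathcal C_m$ is closed. The nearest points of $y$ are the functions $y\one_{sy>0}$ with $s$ a minimizer.

Let $y\in V$. A minimizer $s$ is constant on each component of $\{y\ne0\}$. Otherwise, replacing $s$ by the sign of $y$ on that component would lower the cost without adding jumps. So each nearest point $x$ equals $y$ on a union of components and vanishes elsewhere. In particular, $x\in V$ and $x(y-x)=0$.

The pair $(X,X')$ solves an equation satisfying Hypotheses I in the product triple. Let $K=\{(u,v):u-v\in\mathcal C_m\}$. A pair $(u,v)$ is nearest to $(y_1,y_2)$ exactly when $u+v=y_1+y_2$ and $u-v$ is a point of $\mathcal C_m$ nearest to $y_1-y_2$. So (P) holds, and every element of $\cN_K(u,v)$ has the form $(n,-n)$ with $n(u-v)=0$. By locality, the drift term in (iv) vanishes.

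Let $((n,-n),Q)\in\cN_K^2(u,v)$ and $f=(B_k(u),B_k(v))$. Let $f_j$ equal $f$ at the points where $|B_k(u)-B_k(v)|\le j|u-v|$, and zero elsewhere. Then $f_j\to f$, $f_j\perp(n,-n)$, and $(u,v)+sf_j\in K$ for small $|s|$. As in the previous proof, $(Qf,f)\le0$. So (iv) holds and $K$ is invariant. The assertion follows by applying invariance from the first hitting time of $K$, for every $m$.
\end{proof}

\begin{proof}[Proof for Example \ref{counter}]
With $\|u\|=|u'|$, the duality map is $-\Delta=-A$. So the dual positivity hypothesis of \cite{CIR} follows from the spectral theorem, and the other hypotheses there are immediate.

The function $x(\xi)=\sin\pi\xi-3\sin3\pi\xi$ belongs to $K\cap V$, but
\[
\int_0^1e^{t\Delta}x=\frac2\pi\big(e^{-\pi^2t}-e^{-9\pi^2t}\big)\ne0\qquad(t>0).
\]
So neither set is viable. Condition (P) fails, because the nearest point $y-\int_0^1y$ of $y\in V$ is not in $V$ unless $\int_0^1y=0$.

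An element of $V$ that is orthogonal in $H$ to $K\cap V$ is constant, hence zero. So $K\cap V$ is dense in $V^*$. Let $x\in L^2(\Omega,\cF_t;V)$ and $h>0$. By density, there is a simple $\cF_t$-measurable variable with values in $K\cap V$ of the form $x+h\Delta x+h\alpha_h$, where $\EE\|\alpha_h\|_*^2\le h$. This is the contingent condition of \cite[Definition 3.3]{CIR}, with $\beta_n=0$.

Finally, let $x\in K\cap V$ and $c_h=\int_0^1e^{h\Delta}x=(x,e^{h\Delta}1-1)$. The sine expansion gives
\[
\|e^{h\Delta}1-1\|_*^2\le C\sum_{k\ge1}k^{-4}\min(1,hk^2)^2=O(h^{3/2}).
\]
Also $(w,e^{h\Delta}1-1)=O(h)$ for $w$ in the dense subspace $H^2\cap H_0^1$ of $V$. Hence $c_h=o(h^{3/4})$. The function $\chi_h=h^{-1/2}\one_{(0,\sqrt h)}$ has integral one, $|\chi_h|=h^{-1/4}$ and $\|\chi_h\|_*\le h^{1/4}$. So $\xi_h=e^{h\Delta}x-c_h\chi_h$ belongs to $K$ and satisfies $|\xi_h-x|=o(\sqrt h)$ and $(\xi_h-x)/h\to\Delta x$ in $V^*$. Thus $(\Delta x,0)\in\cS_K(x)$.
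\end{proof}

\end{document}
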